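# Weight bounds for sparse weighted voting with simple base classifiers

Claude

*Autonomous unpublished manuscript*

**Keywords:** Machine learning; Weighted voting classification; Margin; VC dimension; Ill-conditioned matrices; Discrepancy

**Abstract.** The mixed integer formulation of sparse weighted voting due to Goldberg and Eckstein needs an upper bound $K$ on the weights. For $m$ observations and arbitrary base classifiers, $K$ must be about $m^{m/2}$. We determine how much of this growth remains when the base classifiers are simple. For the worst base class of VC dimension $d\ge2$, the least valid $K$ is $\Theta(m^{1/2-1/(2d)})^m$. For axis-parallel boxes on $\ell\ge2$ attributes it is $\Theta(\log^{\ell-1}m)^m$, and for decision stumps on $\ell\ge3$ attributes it is $\Theta(\sqrt\ell)^m$. Halfplanes already require $m^{\Omega(m)}$. The same estimates hold for the reciprocal of the smallest positive voting margin. The geometric lower bounds rest on a lemma that converts the determinant of an integer matrix into a single large weight, using few additional equations.

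## 1. Introduction

This paper studies how the choice of base classifiers affects the size of the weights in a voting classifier. We are given $m$ observations in $\mathbb R^\ell$, labels $y\in\{-1,1\}^m$, and a finite set $U$ of base classifiers. Let $H_{ij}\in\{-1,0,1\}$ be the vote of classifier $j$ on observation $i$, and let $H_i$ be row $i$ of $H$. For a penalty $C\ge0$, the *sparse weighted voting classifier* problem is

$$\min_{\lambda\ge0}\ \sum_{i=1}^m \mathbf I(y_iH_i\lambda<1)+C\|\lambda\|_0. \tag{1}$$

Goldberg and Eckstein [7] model it by the mixed integer program

$$\min\Big\{\sum_i\xi_i+C\sum_j\mu_j \;\Big|\; \operatorname{diag}(y)H\lambda+(mK+1)\xi\ge\mathbb 1,\ \ 0\le\lambda\le K\mu,\ \ \xi,\mu\text{ binary}\Big\}. \tag{2}$$

They show that the model is exact if $K\ge m^{m/2}$, that exactness requires $K\ge2^{m-1}$, and that the gap of its soft margin relaxation is at least $mK+1$. The constructions of Håstad [8] and of Alon and Vu [3] raise the necessary value to $m^{m/2}2^{-O(m)}$.

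Those constructions may choose the matrix $H$ freely. In applications its columns come from a simple class, such as stumps or rules on a few attributes, and we ask how large $K$ must then be. Alon et al. [1] study what votes over such classes can express at a given margin. Our question is how small a positive margin can become. We know of no earlier superexponential lower bound on the weights for a class of bounded VC dimension.

Let $\mathcal F$ be a family of subsets of $\mathbb R^\ell$. In an *$\mathcal F$-instance*, every member of $U$ has the form $\mathbf 1_F$ or $-\mathbf 1_F$ with $F\in\mathcal F$. Let $K_{\mathcal F}(m)$ be the least $K$ for which (1) and (2) have the same value on all $\mathcal F$-instances with $m$ observations, for all $C\ge0$. We prove the following estimates as $m\to\infty$.

| Family $\mathcal F$ | $K_{\mathcal F}(m)$ | Proposition |
|---|---|---|
| Worst family of VC dimension $d\ge2$ | $\Theta(m^{1/2-1/(2d)})^m$ | 3.2 |
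| Decision stumps, $\ell\ge3$ | $\Theta(\sqrt\ell)^m$ | 3.3 |
| Axis-parallel boxes, $\ell\ge2$ | $\Theta(\log^{\ell-1}m)^m$ | 5.3 |
| Halfspaces, $\ell\ge2$ | $m^{\Theta(m)}$ | 5.4 |

The implied constants for boxes depend on $\ell$, and the others are absolute. For smaller $d$ or $\ell$, a polynomial $K$ suffices. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

## 2. Weights, inverses and determinants

An *$\mathcal F$-matrix* is the 0/1 incidence matrix of finitely many points (rows) and members of $\mathcal F$ (columns). Among nonsingular $\mathcal F$-matrices of order at most $m$, let $D(m)$ be the largest absolute determinant, and let $\chi(m)$ be the largest absolute entry of an inverse.

**Lemma 2.1.** $\chi(m)\le K_{\mathcal F}(m)\le m\chi(m)\le mD(m)$.

**Proof.** The last inequality is Cramer's rule. For the second, take an optimal solution of (1). Consider the polyhedron of vectors $\lambda\ge0$ that vanish outside its support and satisfy $y_iH_i\lambda\ge1$ wherever it does. Any vertex of this polyhedron is also optimal. The nonzero entries of a vertex solve a nonsingular system with right-hand side $\mathbb 1$, whose matrix is an $\mathcal F$-matrix up to row and column signs. There are thus at most $m$ of them, each at most $m\chi(m)$. For $K\ge m\chi(m)$, the vertex gives a solution of (2) with the same value. The value of (2) is never below that of (1).

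For the first inequality, let $A$ attain $\chi(m)$ in row $j$ of $A^{-1}$. Set $H=[A\ \ {-A}]$, and let $y_i$ be the sign of $(A^{-1})_{ji}$, chosen arbitrarily if this entry is zero. Repeat observations if $A$ has fewer than $m$ rows, and take $C<1/m$. The signed weights $A^{-1}y$ show that (1) has value less than 1. If (2) is exact, it therefore has a solution with $\xi=0$. The signed weights $w$ of this solution satisfy

$$K\ge w_j=\sum_i (A^{-1})_{ji}(Aw)_i\ge\sum_i|(A^{-1})_{ji}|\ge\chi(m).\qquad\square$$

Both arguments are standard; see [14,7] for the upper bound and [3] for the lower bound. They also apply to the margin $\max\{\min_i y_iH_i\lambda:\lambda\ge0,\ \|\lambda\|_1=1\}$. Its smallest positive value over all $\mathcal F$-instances lies between $1/(m^2\chi(m))$ and $1/\chi(m)$.

Say that a linear system *forces* $W$ if it has the form $Aw=\pm e_k$, has exactly one solution, and that solution satisfies $\|w\|_\infty\ge W$.

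**Lemma 2.2.** *If a system with an $\mathcal F$-matrix of at most $m$ rows forces $W$, then $K_{\mathcal F}(m)\ge W$.*

**Proof.** The matrix has full column rank, so some of its rows form a nonsingular square matrix. These rows include row $k$, since $w\ne0$. Hence $\pm w$ is a column of the inverse, and Lemma 2.1 applies. □

## 3. Bounded VC dimension and decision stumps

We use Haussler's packing theorem [9]. It states that a family in $\{0,1\}^n$ with VC dimension at most $d$ and pairwise Hamming distances at least $\delta$ has at most $e(d+1)(2en/\delta)^d$ members.

**Lemma 3.1.** *If $\mathcal F$ has VC dimension at most $d$, then $D(m)\le(9m^{1/2-1/(2d)})^m$. If $d=1$, then $D(m)\le m$.*

**Proof.** Take a nonsingular $\mathcal F$-matrix $A$ of order $n\le m$. Order its columns so that each is as far as possible from the set of earlier ones, and let $\delta_k$ be this Hamming distance for column $k\ge2$. The first $k$ columns are pairwise at distance at least $\delta_k$, so $\delta_k\le4e^2nk^{-1/d}$. Subtract from each column after the first its nearest predecessor. Hadamard's inequality gives

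$$(\det A)^2\le(4e^2n)^n(n!)^{-1/d}\le(4e^3n^{1-1/d})^n,$$

and $4e^3<81$.

Now let $d=1$. For each row, consider the set of columns in which it differs from its first entry. Any two of these sets are nested or disjoint, since otherwise the two rows are shattered. So after the first column is subtracted from the others, those others form a totally unimodular matrix. Expansion along the first column gives $|\det A|\le n$. □

For the lower bound, let $q$ be prime and $d\ge2$. Let $B$ be the point–hyperplane incidence matrix of the $d$-dimensional projective space over $\mathbb F_q$. Its order is $n=(q^{d+1}-1)/(q-1)$, and

$$B^{\mathsf T}B=NI+\kappa\mathbb 1\mathbb 1^{\mathsf T},\qquad N=q^{d-1},\quad \kappa=\frac{q^{d-1}-1}{q-1}.$$

Index its rows and columns from $0$ to $n-1$. In the unknowns $x=(x_0,\dots,x_{n-1})$, $x_n$ and $z=(z_0,\dots,z_{n-1})$, consider the system

$$x_1=1, \tag{3a}$$
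$$\mathbb 1^{\mathsf T}x=0,\qquad Bx+z=0, \tag{3b}$$
$$(B^{\mathsf T}z)_i+x_{i+1}=0\qquad(1\le i\le n-1). \tag{3c}$$

Its matrix is a 0/1 matrix of order $2n+1$. By (3b) we have $B^{\mathsf T}z=-Nx$, so (3c) says that $x_{i+1}=Nx_i$. This determines $x_1,\dots,x_n$, and (3b) then determines $x_0$ and $z$. Thus (3) forces $N^{n-1}$.

**Proposition 3.2.** *Let $d\ge2$. Every family $\mathcal F$ of VC dimension at most $d$ satisfies*

$$K_{\mathcal F}(m)\le m\big(9m^{1/2-1/(2d)}\big)^m,$$

*and some such family satisfies $K_{\mathcal F}(m)\ge\big(m^{1/2-1/(2d)}/\sqrt2\big)^m$ for all large $m$. For VC dimension 1, $K_{\mathcal F}(m)\le m^2$.*

**Proof.** The upper bounds follow from Lemmas 2.1 and 3.1. We show that the columns of (3), viewed as sets of rows, have VC dimension at most $d$.

Divide the rows into the three groups (3a), (3b) and (3c). Call (3b) the *home* of each column $x_i$, and (3c) the home of each column $z_i$. A column contains at most one row outside its home, its *foreign* row. Each row is foreign to at most one column, and the row $s$ of the equation $\mathbb 1^{\mathsf T}x=0$ is foreign to none. Suppose that a set $Z$ of $d+1$ rows is shattered, and let $F$ be a column containing $Z$.

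First let $Z$ lie in one group. Every trace on $Z$ of size at least two then comes from a column with that home. If $s\in Z$, all such columns contain $s$, so $Z\setminus\{s\}$ is not a trace. If $s\notin Z$, then $Z$ consists of $d+1$ points on a hyperplane of the projective space or of its dual. One of these points lies in the span of the other $d$, so those $d$ points do not form a trace.

Otherwise $Z$ consists of the foreign row $r$ of $F$ and $d$ rows in the home of $F$. For $a\in Z\setminus\{r\}$, a column containing both $a$ and $r$ has one of them as its foreign row. There are at most two such columns, whereas shattering requires $2^{d-1}$. Hence $d=2$, and each $a\in Z\setminus\{r\}$ is foreign to some column, so $a\neq s$. Now $Z\setminus\{r\}$ is a pair of points of a projective plane. Only $F$ contains both, so this pair is not a trace. Both cases are therefore impossible.

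Given $m$, let $q$ be the largest prime not exceeding $((m-1)/2)^{1/d}-1$. Then $2n+1\le m$. For large $X$, the interval $[X-X^{0.525},X]$ contains a prime [4]. Hence $n=(1-m^{-\Omega(1/d)})m/2$ and $N=(1-o(1))(m/2)^{1-1/d}$, which gives

$$N^{n-1}=\Big((1-o(1))(m/2)^{1/2-1/(2d)}\Big)^m.$$

Lemma 2.2 yields the lower bound. To obtain one family for all $m$, place the set systems for different $q$ on disjoint sets of points. The argument above used only nonempty traces, so the union still has VC dimension at most $d$. □

The ordering in Lemma 3.1 is the chaining argument of discrepancy theory [12]. Projective spaces also serve as extremal classes of VC dimension $d$ in the study of sign rank [2]. The additional step here is the shift in (3c), which multiplies $n-1$ separate gains of $N$ into one weight.

The same system settles the case of decision stumps, that is, of the sets $\{x:x_k\ge\theta\}$.

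**Proposition 3.3.** *Let $\mathcal F$ be the family of stumps on $\ell$ attributes. If $\ell\le2$, then $K_{\mathcal F}(m)\le m$. If $\ell\ge3$, then $K_{\mathcal F}(m)\ge2^{\Omega(m)}$, and for $m\ge\ell^2$,*

$$(c\sqrt\ell)^m\le K_{\mathcal F}(m)\le m\,\ell^{m/2},$$

*where $c>0$ is absolute. The lower bounds hold even when $U$ contains all stumps and their negatives.*

**Proof.** The stumps on one attribute are nested. Replacing them by their successive differences preserves the absolute determinant, and leaves at most one 1 per attribute in each row. Thus $D(m)\le\ell^{m/2}$. For $\ell\le2$, the resulting matrix is a submatrix of the incidence matrix of a bipartite graph, so $D(m)=1$.

Conversely, suppose that a square 0/1 system of order less than $m$ forces $W$, and that its columns are colored with $\ell$ colors so that columns of equal color are disjoint. Let attribute $k$ of a row be $j$ if the row lies in the $j$th column of color $k$, and 0 if it lies in none. Replacing these columns by the stumps $\{x_k\ge j\}$ is an invertible change of variables, in which each old weight is a sum of at most $m$ new ones. The new system therefore forces $W/m$. Add the origin as a row, with right-hand side 0, and the constant stump as a column. The system is still square and forces $W/m$, and every nonempty stump on its rows is now a column.

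The system

$$a_0=1,\qquad a_i+a_i'=0,\quad a_i+a_i''=0,\quad a_i'+a_i''+a_{i+1}=0\qquad(0\le i<r)$$

has order $3r+1$, needs three colors, and forces $2^r$. This proves the bound $2^{\Omega(m)}$.

For $\ell<15$, the remaining bound is trivial if $c\le1/4$. For $\ell\ge15$, use (3) with $q=2$ and the largest $d$ such that $2n+1\le\ell$. Then $N>\ell/16$. Join $r=\lfloor(m-2)/(2n)\rfloor$ copies by identifying $x_n$ in each copy with $x_1$ in the next, and keep (3a) only in the first copy. Give the linking variables two alternating colors, and color the other $2n-1$ variables of each copy by their position. The system forces

$$N^{(n-1)r}\ge N^{m/2-m/(2n)-n}\ge\ell^{m/2}2^{-O(m)}.\qquad\square$$

Proposition 3.3 is a close relative of the bounds of Long and Servedio [10] for halfspaces over sparse Boolean vectors. We include it mainly for comparison with the other classes.

## 4. Converting a determinant into a weight

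A large determinant does not by itself force a large weight, as block diagonal matrices show. System (3) relied on the special form of $B^{\mathsf T}B$, and we have no such identity for boxes. The following lemma replaces it. Call an equation *short* if it involves at most three distinct variables, each with coefficient $\pm1$.

**Lemma 4.1.** *Let $P$ be a nonsingular integer matrix of order $b\ge2$. Suppose that its entries are at most $2^L$ in absolute value, where $L\ge b^5$, and that all its minors are at most $R$ in absolute value. Then there are*

$$O\Big(L+\frac{\log R}{\log b}\Big)$$

*short equations, in $\zeta,\eta\in\mathbb R^b$ and auxiliary variables, which together with $\eta=P\zeta$ force $|\det P|\,2^{-O(L)}$.*

**Proof.** We first perturb $P$ so that the kernel of its last $b-1$ rows is spanned by a very long primitive vector $v$. We then find an integer vector $a$ with few binary digits and $a\cdot v=1$. Finally we express the resulting conditions by short equations.

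*Step 1: the vector $v$.* Put $Z=4b^3$. If $p$ is a polynomial of degree at most $b$, then all but at most $b$ integers $\beta\in[Z]$ satisfy

$$|p(\beta)|\ge\frac{|p(0)|}{(b+1)Z^b}. \tag{4}$$

Indeed, Lagrange interpolation of $p(0)$ from $b+1$ exceptions would give $|p(0)|<|p(0)|$.

Let $J$ be the adjacency matrix of the path $1,2,\dots,b$. For an integer $\alpha$, let $g(\beta)=\det(P+\alpha J+\beta I)$, and let $f(\beta)$ be the minor of this matrix that omits the first row and column. The resultant $\rho$ of the monic polynomials $f$ and $g$ is homogeneous of degree $b(b-1)$ in the entries of $P+\alpha J$. Its coefficient of $\alpha^{b(b-1)}$ is the corresponding resultant for $J$. This is nonzero, because the three-term recurrence shows that the characteristic polynomials of consecutive paths are coprime.

Hence $\rho$ vanishes for at most $b(b-1)$ values of $\alpha$. By (4), we can fix $\alpha\in[Z]$ with

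$$\rho\ne0,\qquad |g(0)|=|\det(P+\alpha J)|\ge|\det P|\,2^{-O(L)}.$$

The roots of $f$ and $g$ have modulus at most $2^{O(L)}$, so $|\rho|\le2^{O(b^2L)}$.

Let $c(\beta)=\gcd(f(\beta),g(\beta))$, which divides $\rho$. For distinct $\beta_0,\dots,\beta_b\in[Z]$, comparing leading coefficients in Lagrange's formula gives

$$1=\sum_{i=0}^b\frac{g(\beta_i)}{\prod_{j\ne i}(\beta_i-\beta_j)}.$$

The $i$th denominator divides $(\beta_i-1)!\,(Z-\beta_i)!$, and hence $Z!$. So any common divisor of $b+1$ of the numbers $c(\beta)$ divides $Z!$. Considering one prime at a time, we conclude that $\prod_{\beta\in[Z]}c(\beta)$ divides $\rho^b(Z!)^Z$.

The geometric mean of the $c(\beta)$ is thus at most $|\rho|^{b/Z}Z!\le2^{O(L)}$. At least half of them are at most the square of this mean. By (4) again, we can fix $\beta\in[Z]$ with

$$|g(\beta)|/c(\beta)\ge|\det P|\,2^{-O(L)}.$$

Put $E=\alpha J+\beta I$ and $M=P+E$, which is nonsingular. The first column of the adjugate of $M$ has first entry $f(\beta)$, and $M$ maps it to $g(\beta)e_1$. The greatest common divisor of its entries therefore divides $c(\beta)$. Dividing the column by this divisor gives a primitive vector $v$ that spans the kernel of the last $b-1$ rows of $M$, with $|(Mv)_1|\ge|g(\beta)|/c(\beta)$. Consequently

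$$|\det P|\,2^{-O(L)}\le\|v\|_\infty\le4^b(bZ)^bR. \tag{5}$$

The upper bound holds because a minor of $P+E$ is a signed sum of at most $4^b$ products of a minor of $P$ and a minor of $E$.

*Step 2: the vector $a$.* The lattice $v^\perp\cap\mathbb Z^b$ has determinant $\|v\|_2$ and contains the last $b-1$ rows of $M$. Let the independent vectors $u_1,\dots,u_{b-1}$ attain its Euclidean successive minima $1\le s_1\le\dots\le s_{b-1}$. Then $s_{b-1}\le2^{O(L)}$, and Minkowski's second theorem gives $\prod_j s_j\le b^{b/2}\|v\|_2$.

Let $V_j$ be the span of $u_1,\dots,u_j$, and let $V_b=\mathbb R^b$. We renumber the coordinates so that, for each $j<b$, every $w\in V_j$ is determined by its first $j$ coordinates and satisfies $|w_{j+1}|\le|w_1|+\dots+|w_j|$. To do so, proceed downwards from $j=b-1$. The projection of $V_j$ on the first $j+1$ coordinates is a hyperplane, and we move the largest coordinate of its normal, in absolute value, to position $j+1$. It follows that $|v_b|=\|v\|_\infty$, and that

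$$\|w\|_1\le2^b(|w_1|+\dots+|w_j|)\qquad(w\in V_j). \tag{6}$$

Start with any $a\in\mathbb Z^b$ such that $a\cdot v=1$. For $j=b-1,\dots,1$ in turn, take the real combination of $u_1,\dots,u_j$ that agrees with $a$ on the first $j$ coordinates. Round its coefficients to integers and subtract the result from $a$. This preserves $a\cdot v=1$, and leaves the first $j$ coordinates of $a$ at most $bs_j$ in absolute value.

For $j\le b-2$, the first $j$ coordinates of the subtracted vector are at most $2bs_{j+1}$ in absolute value. By (6), its norm is at most $2^{O(b)}s_{j+1}$. The final vector therefore has $|a_j|\le2^{O(b)}s_j$ for $j<b$, and $a\cdot v=1$ gives $|a_b|\le1+\sum_{j<b}|a_j|$. So each entry of $a$ has $O(L)$ binary digits. By (5), all entries together have at most $\log R+O(L)$ digits.

*Step 3: the equations.* Return to the original numbering, and impose

$$(\eta+E\zeta)_i=0\quad(2\le i\le b),\qquad a\cdot\zeta=1. \tag{7}$$

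Together with $\eta=P\zeta$, these conditions hold exactly when $\zeta=v$. We compute their left-hand sides by additions, negations and doublings. Each operation takes at most two short equations, and each of these determines one new variable. The first $b-1$ forms take $O(b\log b)$ operations.

For $a\cdot\zeta$, first absorb the signs of the $a_j$ into the variables. Sort the coefficients by decreasing number of digits, and split them into consecutive groups of $\lfloor\log b\rfloor$. Compute all subset sums of the variables within each group, using $O(b^2)$ operations. Now apply Horner's rule in base 2. Each digit position takes one doubling, and at most one addition for each group whose longest coefficient reaches that position.

The longest coefficient of a group is no longer than any coefficient of the preceding group. Hence the number of additions is $O(L)+(\log R+O(L))/\lfloor\log b\rfloor$. Finally, (7) itself becomes $b$ short equations, and (5) gives the forced value. □

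Perturbing an integer matrix to control its Smith form is a familiar device in computer algebra [6], and the grouping in Step 3 is the classical method for addition chains [15]. Short integer rows are also appended to matrices of corank one in [16], where the binary matrix is unrestricted. For boxes, the division by $\log b$ is essential: it makes the number of added observations negligible.

## 5. Boxes and halfplanes

We begin with the maximal determinant for boxes. Constants in the next three statements may depend on $\ell$. For $\ell=1$, box matrices are totally unimodular, so $K_{\mathcal F}(m)\le m$.

**Lemma 5.1.** *For axis-parallel boxes in $\mathbb R^\ell$, $D(m)\le O(\log^{\ell-1}m)^m$.*

**Proof.** Let $A$ be a box matrix of order $n\le m$. Replace the coordinates of its points by their ranks, breaking ties arbitrarily, and put $\Lambda=(\lceil\log n\rceil+1)^{\ell-1}$. Each product of dyadic intervals in the first $\ell-1$ coordinates defines a *list* of points, ordered by the last coordinate. Every point lies in $\Lambda$ lists. Every box is a disjoint union of at most $2^{\ell-1}\Lambda$ runs of consecutive points from lists.

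Fix $k\in[n]$. Cut each list into consecutive pieces of $r=\lceil\Lambda n/k\rceil$ points and a shorter remainder. There are at most $k$ full pieces. Each box is a disjoint union of full pieces and at most $2^\ell\Lambda r$ further points. So every column of $A$ has squared distance $O(\Lambda^2n/k)$ from one subspace of dimension at most $k$.

The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $A$ therefore satisfy $\sum_{j>k}\sigma_j^2=O(\Lambda^2n^2/k)$. Taking $k=\lfloor j/2\rfloor$, and using $\sigma_1\le n$, we get $\sigma_j=O(\Lambda n/j)$ for all $j$. Hence $|\det A|\le O(\Lambda)^nn^n/n!=O(\Lambda)^n$. □

In the other direction, the Cauchy–Binet formula shows that the squares of the minors of order $b$ of any matrix sum to at least $\sigma_b^{2b}$. An $r\times s$ matrix thus has a submatrix $B$ of order $b$ with

$$|\det B|\ge\sigma_b^b\,\Big[\binom rb\binom sb\Big]^{-1/2}. \tag{8}$$

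Let $S$ be the matrix of order $b$ with entries $S_{ij}=\mathbf I(i\le j)$.

**Lemma 5.2.** *Let $\ell\ge2$. For all large $b$, there are points $p_1,\dots,p_b$ and $c_1,\dots,c_b$ in $(0,1)^\ell$ such that the matrix $B_{ij}=\mathbf I(p_i\ge c_j)$ satisfies $|\det B|\ge\Omega(\log^{\ell-1}b)^b$. No two of the $p_i$ agree in any coordinate.*

**Proof.** The incidence matrix of the grid $[b]^\ell$ and the orthants $\{x\ge c\}$, $c\in[b]^\ell$, is the $\ell$th Kronecker power of $S^{\mathsf T}$. The singular values of $S$ are

$$\Big(2\sin\frac{(2j-1)\pi}{4b+2}\Big)^{-1}\ge\frac b{4j}\qquad(j\in[b]).$$

The Kronecker power thus has a singular value of at least $(b/4)^\ell/(j_1\cdots j_\ell)$ for each tuple in $[b]^\ell$. The number of positive integer $\ell$-tuples with product at most $X$ is $\Theta(X\log^{\ell-1}X)$. So at least $b$ tuples have product $O(b/\log^{\ell-1}b)$, and $\sigma_b=\Omega(b^{\ell-1}\log^{\ell-1}b)$.

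Since $\binom{b^\ell}{b}\le(eb^{\ell-1})^b$, inequality (8) supplies $B$. Finally, lower the corners by $1/2$ in every coordinate, perturb the points slightly, and rescale. □

These two estimates use standard tools of geometric discrepancy: dyadic decomposition [12], and the Kronecker power studied by Matoušek, Nikolov and Talwar [13]. We now chain copies of $B$. Each box passes its weight directly to the next copy, so the links between copies use no observations.

**Proposition 5.3.** *For the family $\mathcal F$ of axis-parallel boxes in $\mathbb R^\ell$, $\ell\ge2$, we have $K_{\mathcal F}(m)=\Theta(\log^{\ell-1}m)^m$.*

**Proof.** The upper bound follows from Lemmas 2.1 and 5.1. For the lower bound we build a system with a box matrix. Each point represents the equation that the weights of the boxes containing it sum to 0, except for one point where they sum to $\pm1$. We allow flat and unbounded boxes, since these can be thickened and truncated without changing any incidence. Put

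$$b=\lfloor m^{1/7}\rfloor,\qquad t=\Big\lfloor\Big(1-\frac1{\sqrt{\log m}}\Big)\frac mb\Big\rfloor.$$

Take $B$ from Lemma 5.2, with the $p_i$ numbered by increasing first coordinate.

*The chain.* For $0\le s\le t$, let $X_s=\{p_i+s\mathbb 1:i\in[b]\}$. For $0\le s<t$ and $j\in[b]$, give weight $w^s_j$ to the box

$$\{x:\ c_j+s\mathbb 1\le x\le(s+2)\mathbb 1,\ \ x_1\le p_{j,1}+s+1\}.$$

For fixed $s$, these boxes have incidence matrix $B$ on $X_s$ and $S$ on $X_{s+1}$, and they miss all other blocks.

Through each point of $X_0$ and of $X_t$, pass a *slab* $\{x:x_2=\theta\}$. Each slab contains only one point of the blocks. Let $\eta$ and $\zeta$ be the slab weights for $X_0$ and $X_t$, respectively. The equations of the blocks are

$$\eta+Bw^0=0,\qquad Sw^{s-1}+Bw^s=0\quad(0<s<t),\qquad Sw^{t-1}+\zeta=0.$$

They determine all $w^s$ from $\zeta$, and otherwise say exactly that $\eta=P\zeta$, where $P=(-1)^{t+1}(BS^{-1})^t$.

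Since $\det S=1$, we have $|\det P|=|\det B|^t$. The columns of $BS^{-1}$ are the first column of $B$ and the differences of consecutive columns of $B$. Its entries thus lie in $\{-1,0,1\}$, and its minors are at most $2^bD(b)$ in absolute value. By the Cauchy–Binet formula, Lemma 4.1 applies to $P$ with

$$L=\lceil t\log b\rceil\ge b^5,\qquad R=(4^bD(b))^t.$$

Lemma 5.1 gives $\log R=O(m\log\log m)$. We therefore obtain $O(m\log\log m/\log m)$ short equations.

*The short equations.* Give each auxiliary variable its own slab, at a height greater than $t+2$. Give each short equation its own line parallel to the second axis, with first coordinate greater than $t+2$. On this line, place one point on the slab of each variable in the equation. Between two consecutive points whose variables have the same coefficient, insert a point that lies on no slab.

There are now at most five points on the line. They can be given alternating signs $\epsilon_1,\epsilon_2,\dots$ that agree with the coefficients of the equation. Join each two consecutive points by a segment, which is a flat box. The equation at the $k$th point is

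$$u_k+\tau_{k-1}+\tau_k=r_k.$$

Here $u_k$ is the slab weight, or 0 at an inserted point. The $\tau_k$ are the segment weights, with missing segments counted as 0, and $r_k$ is the right-hand side. These equations are solvable in $\tau$ if and only if $\sum_k\epsilon_ku_k=\sum_k\epsilon_kr_k$, and the solution is then unique. They therefore express the given short equation. The new points lie in no box of the chain, and the segments contain no other points.

In total we have used $b(t+1)+O(m\log\log m/\log m)\le m$ points, for large $m$. The system forces

$$|\det B|^t\,2^{-O(L)}\ge\Omega(\log^{\ell-1}b)^{bt}\,2^{-o(m)}=\Omega(\log^{\ell-1}m)^m,$$

because $\log b=\Theta(\log m)$ and $m-bt=O(m/\sqrt{\log m})$. Lemma 2.2 completes the proof. □

With oblique boundaries, two attributes already require weights of $\Omega(m\log m)$ bits, the same order as for arbitrary base classifiers.

**Proposition 5.4.** *For the family $\mathcal F$ of halfspaces in $\mathbb R^\ell$, $\ell\ge2$, we have $K_{\mathcal F}(m)=m^{\Theta(m)}$.*

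**Proof.** The upper bound holds for every family. For the lower bound we may take $\ell=2$. We first build a system whose sets are lines.

Let $A$ be the incidence matrix of the points $[n]\times[2n^2]$ and the $n^3$ lines $x_2=\alpha x_1+\beta$, with $\alpha\in[n]$ and $\beta\in[n^2]$. The matrix $A^{\mathsf T}A$ has diagonal entries $n$. Its other entries are 0 or 1, with fewer than $n^2$ ones in each row. Its eigenvalues therefore have mean $n$ and mean square at most $2n^2$. By the Paley–Zygmund inequality, at least $b=\lceil n^3/8\rceil$ of them are at least $n/2$. For large $n$, inequality (8) gives a point–line incidence matrix $B$ of order $b$ with

$$|\det B|\ge\Omega(\sqrt n)^b\ge b^{b/7}.$$

Take $t=b^5$ generic translates of this configuration, with line weights $w^1,\dots,w^t$. Draw one further generic line through each point, and let $u^s$ be the weights of these lines in copy $s$. The points impose $Bw^s+u^s=0$. Adding the short equations $u^s_i+w_i^{s+1}=0$ for $s<t$ gives $u^t=-B^tw^1$. Apply Lemma 4.1 to $P=-B^t$, with $L=\lceil t\log b\rceil$ and $R=b!\,2^{bL}$. There are $O(bt)$ short equations in all.

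Represent each auxiliary variable by a new line. To express a short equation, choose a new point $o$. Join $o$ to the line of each variable by a path of one or two new lines, with a new point at each junction. Make all choices generic, so that no other incidences arise. Each junction negates the weight passed along the path. Using one line for coefficient $-1$ and two for coefficient $+1$, we obtain the desired equation at $o$. The resulting system has $O(b^6)$ points and forces $b^{\Omega(b^6)}$.

Now rotate the plane so that no line is vertical. Replace each line by the closed and the open halfplane above it; the open one can be made closed by a small shift. On a vertical line far to the right, add one point just above each line, with right-hand side 0. Read from bottom to top, the equations at these points say that the two weights in each pair sum to zero. Each pair then acts as its original line.

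The number of points at most doubles, since a uniquely solvable system has no more columns than rows. Choose $n$ as large as $m$ points permit. Then $b^6=\Omega(m)$, and Lemma 2.2 applies. □

The eigenvalue count at the start of this proof follows the trace method of Chazelle and Lvov [5].

## 6. Conclusion

Simple base classifiers reduce the constant needed in formulation (2), but it remains at least exponential for stumps on three attributes, and superexponential for boxes on two. For stumps, boxes and the worst classes of a given VC dimension, $K_{\mathcal F}(m)^{1/m}$ has the same order as $D(m)^{1/m}$, the quantity underlying the determinant lower bound on hereditary discrepancy [11]. For these classes, the estimate from Cramer's rule is therefore tight up to $O(1)$ bits per observation. The weakness of the soft margin relaxation also persists. Its value is below $1/K$ on every instance, while the value of (2) is at least 1 whenever $C\ge1$.

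We have not determined the constant in the exponent for halfspaces. Our lower bounds use penalties $C<1/m$, and we leave open the sharp dependence on larger $C$. For boxes and halfspaces, they also use a chosen subset $U$ of the family. If all boxes are available, every labeling of distinct points has margin at least $1/m$, and we do not know how large the weights of a sparsest vote must then be.

## References

[1] N. Alon, A. Gonen, E. Hazan, S. Moran, Boosting simple learners, in: Proceedings of the 53rd ACM Symposium on Theory of Computing, 2021.

[2] N. Alon, S. Moran, A. Yehudayoff, Sign rank versus VC dimension, in: Proceedings of the 29th Conference on Learning Theory, 2016.

[3] N. Alon, V. Vu, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, J. Combin. Theory Ser. A 79 (1997) 133–160.

[4] R.C. Baker, G. Harman, J. Pintz, The difference between consecutive primes, II, Proc. London Math. Soc. 83 (2001) 532–562.

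[5] B. Chazelle, A. Lvov, A trace bound for the hereditary discrepancy, Discrete Comput. Geom. 26 (2001) 221–231.

[6] W. Eberly, M. Giesbrecht, G. Villard, On computing the determinant and Smith form of an integer matrix, in: Proceedings of the 41st IEEE Symposium on Foundations of Computer Science, 2000.

[7] N. Goldberg, J. Eckstein, Sparse weighted voting classifier selection and its linear programming relaxations, Inform. Process. Lett. 112 (2012) 481–486.

[8] J. Håstad, On the size of weights for threshold gates, SIAM J. Discrete Math. 7 (1994) 484–492.

[9] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, J. Combin. Theory Ser. A 69 (1995) 217–232.

[10] P.M. Long, R.A. Servedio, On the weight of halfspaces over Hamming balls, SIAM J. Discrete Math. 28 (2014) 1035–1061.

[11] L. Lovász, J. Spencer, K. Vesztergombi, Discrepancy of set-systems and matrices, European J. Combin. 7 (1986) 151–160.

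[12] J. Matoušek, Geometric Discrepancy: An Illustrated Guide, Springer, 1999.

[13] J. Matoušek, A. Nikolov, K. Talwar, Factorization norms and hereditary discrepancy, Int. Math. Res. Not. (2020) 751–780.

[14] S. Muroga, I. Toda, S. Takasu, Theory of majority decision elements, J. Franklin Inst. 271 (1961) 376–418.

[15] N. Pippenger, On the evaluation of powers and monomials, SIAM J. Comput. 9 (1980) 230–250.

[16] Positive discrepancy and the denominators of binary matrices, preprint, arXiv:2612.28495, 2026.
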